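# The Price of Priority in Decentralized Edge Offloading: An Exact Exponential Law for Identical Thin Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We quantify the loss from selfish offloading when $N\ge2$ user equipments (UEs) share a bufferless priority-preemptive edge server (ES). Tasks are Poisson, carry one of $K$ urgency flags, need exponential service, and are routed by Bernoulli splitting. Each UE minimizes its power plus its weighted age of information (AoI). For identical thin clients, that is, UEs without local processors, the Nash equilibrium is unique. The supremum of its cost ratio to the social optimum, over all weights and arrival rates, is exactly
$$1+(N-1)+\dots+(N-1)^{K-1}.$$
With local processors and $K\ge2$, this number is a lower bound on the worst-case price of stability, and the price of anarchy is unbounded. At total load $\rho$, the worst case over all populations is exactly $(1+\rho)^2$. For a priority ES with any number of cores and $B$ waiting places, the thin-client lower bound on the price of anarchy persists with $N-1$ replaced by $(N-1)/(B+1)$. Finally, if each UE has its own slice of the ES and may discard tasks, then identical UEs, with or without local processors, are within a factor 8 of the social optimum for all $N$ and $K$.

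## I. Introduction

In multi-access edge computing (MEC), power-limited devices send time-sensitive tasks to a nearby server. Aggarwal et al. [1] proposed a decentralized design for tasks of unequal urgency. Tasks are flagged red, yellow or green, and every server runs last-come-first-serve with priority preemption (LCFS-PP). Each UE chooses its offloading probabilities and processor speed in its own interest. One reason given for this discipline is that preemption should keep the prices of anarchy and stability low. An earlier paper on the flagless model leaves the theoretical comparison with centralized optimization open [2, footnote 1], and [3] makes the comparison numerically.

In this work, we carry out this comparison for the priority game. We find that, for thin clients, each additional flag multiplies the worst-case loss by about $N-1$.

The reason is a cascade. In heavy traffic, a UE that offloads 1% more of one class lowers its own age in that class by $(N-1)/N$ percent. It raises its own age in the next class by only $1/N$ percent. It therefore keeps offloading until the next class costs $N-1$ times as much as the present one, and this repeats at every level.

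*Related Work:* Average ages at preemptive servers are known for multiple sources [4], prioritized sources [5] and parallel servers [6]. Priority with buffering is studied in [7], [8], and multi-core loss systems without priorities in [9]. These works are not strategic. Saurav and Vaze [10] study an AoI game without urgency classes.

Tight efficiency bounds for related games are small constants. The bound is $4/3$ for proportional allocation with payments [11], and also for a two-class preemptive queue in which priority is purchased [12]. Priced priority lanes are analyzed in [13], and packet dropping as a remedy for selfish rate control in [14]. In [1], priority is free and each player owns traffic at every level. We know of no earlier efficiency bound for this game. Isolating users to contain selfish behavior is an idea of Nagle [15] and Shenker [16], which we use in Section VI.

Our contributions are as follows.

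1. For identical thin clients, we prove that the equilibrium is unique (Theorem 2) and find its exact worst-case inefficiency (Theorem 3). For three flags it is $N^2-N+1$.
2. With local processors and $N,K\ge2$, even the best equilibrium obeys the same worst-case lower bound, and the worst equilibrium obeys no upper bound in terms of $N$ and $K$ (Theorem 4). In terms of the load, the tight bound for arbitrary UEs is $(1+\rho)^2$ (Theorem 5).
3. For multi-core servers, which [1] leaves to future work, we show that neither cores nor small buffers remove the exponential lower bound (Theorem 6). Per-UE slices with discarding give a constant factor (Theorem 7).

All results concern Bernoulli policies, as in [1]. By Theorem 5, large losses require heavy load. We do not determine the worst-case price of stability when local processors are present.

*Notation:* We write $[N]=\{1,\dots,N\}$ and $\Phi_n=\sum_{j=0}^{n-1}(N-1)^j$, so that $\Phi_{n+1}=1+(N-1)\Phi_n$.

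## II. Problem Formulation

There are $N\ge2$ UEs and $K$ task classes, with class 1 the most urgent. Class-$k$ tasks arrive at UE $i$ as a Poisson process of rate $\lambda_{ik}>0$, and all arrival processes are independent.

A policy of UE $i$ is $s_i=(x_i,m_i)$. By Bernoulli splitting, the UE offloads class $k$ at rate $x_{ik}\in[0,\lambda_{ik}]$. It sends the remaining rate $a_{ik}=\lambda_{ik}-x_{ik}$ to its local processor, which has exponential service rate $m_i\in[0,f_i]$. The ES has exponential service rate 1, which fixes the time unit.

Every server follows LCFS-PP and holds at most one task. An arrival replaces that task if it is at least as urgent, and is lost otherwise.

The power $P_i(s_i)$ may be any continuous function with $0\le P_i\le\eta_im_i^3$, which includes the function used in [1]. Let $\Delta_{ik}$ be the stationary mean time since the generation of the freshest completed class-$k$ task of UE $i$.

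**Problem 1 ($N$-user game).** Given weights $w_{ik}>0$, each UE $i$ minimizes
$$J_i=P_i(s_i)+\sum_{k=1}^K w_{ik}\Delta_{ik}.$$

The game of [1] has $K=3$, with its scalarization parameter absorbed into the weights. The social cost is $\sum_iJ_i$, and OPT is its minimum over all policy profiles. Equilibria may be mixed. The *price of anarchy* (PoA) and *price of stability* (PoS) are the largest and smallest expected social costs of an equilibrium, divided by OPT.

UEs are *identical* if their parameters do not depend on $i$. We then drop that index and set $\Lambda_k=N\lambda_k$. A UE is a *thin client* if $f_i=0$, so that tasks it does not offload are never completed.

## III. Average AoI Computation

Define
$$X_k=\sum_ix_{ik},\qquad T_0=1,\qquad T_k=1+X_1+\dots+X_k,\qquad R_k=1/T_k .$$
Let $A_{ik}$ and $L_{ik}$ be the stationary ages obtained by counting only ES completions and only local completions, respectively. The two servers have independent inputs, so these ages are independent. The AoI is their minimum, and hence
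$$\Delta_{ik}=\mathbb E\,\varphi_{ik}(A_{ik}),\qquad \varphi_{ik}(t):=\mathbb E\min(L_{ik},t).\tag{1}$$
The function $\varphi_{ik}$ depends only on $s_i$. It is nondecreasing and concave, and it vanishes at 0.

The next formula combines cases treated in [4], [5]. We include a short proof.

**Theorem 1.** If $x_{ik}>0$, then
$$\mathbb EA_{ik}=\frac{T_{k-1}T_k}{x_{ik}}+1-\frac1{T_{k-1}}\le\frac{T_k^2}{x_{ik}}.\tag{2}$$

*Proof.* Drive the ES by a rate-1 Poisson process of *ticks*, each of which completes the task in service, if there is one. The ES is empty after every tick. So a class-$k$ task is completed exactly when it is the last class-$k$ arrival in its inter-tick interval and no more urgent task arrives in that interval.

Look backward from time 0. The latest tick lies at mean distance 1, and the intervals before it are i.i.d. with mean length 1. Scanned backward, an interval delivers a class-$k$ task of UE $i$ if and only if two things happen:

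- Among ticks and arrivals of classes at most $k$, the first event is such a task. This has probability $x_{ik}/T_k$.
- Among ticks and arrivals of classes below $k$, the next event is a tick. This has probability $1/T_{k-1}$.

By Wald's identity, the intervals up to and including the first successful one have mean total length $T_{k-1}T_k/x_{ik}$. The part of the successful interval that precedes the task's arrival has mean $1/T_{k-1}$ and must be subtracted. This gives the equality. The inequality follows from $x_{ik}\le X_k\le X_kT_k$. ∎

Rescaling time gives the corresponding formula for any LCFS-PP server, including a local one.

We also use a bound valid under any discipline. If a stream's tasks are completed at mean rate $r>0$, its stationary age $A$ satisfies $\mathbb P(A\le t)\le rt$. Hence, for nondecreasing concave $\varphi\ge0$,
$$\mathbb E\varphi(A)\ge\int_0^1\varphi(v/r)\,dv\ge\tfrac12\varphi(1/r).\tag{3}$$

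**Lemma 1.** Each $J_i$ is continuous as a map into $[0,\infty]$, and Problem 1 has an equilibrium. An equilibrium also exists if every UE is restricted to $x_{i1}\ge\lambda_{i1}/2$.

*Proof.* The event $\{A_{ik}>t\}$ depends only on the Poisson inputs since the last tick before time $-t$, so its probability is continuous in the rates. The same holds for $L_{ik}$, where at $m_i=0$ we use $\mathbb P(L_{ik}\le t)\le m_it$. Since
$$\Delta_{ik}=\int_0^\infty\mathbb P(L_{ik}>t)\,\mathbb P(A_{ik}>t)\,dt,$$
Fatou's lemma gives lower semicontinuity.

The age $\Delta_{ik}$ is finite exactly when $x_{ik}>0$ or $a_{ik}m_i>0$. In that case one of the two means is finite and continuous by (2), and generalized dominated convergence gives continuity. Note that finiteness of $J_i$ depends only on $s_i$.

Games with compact metric strategy sets and continuous real costs have mixed equilibria [17]. Let $\pi^n$ be one for the costs $\min(J_i,n)$, and let $\pi$ be a weak limit point. For any $s_i$ of finite cost and any $n_0$, passing to the limit gives
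$$\mathbb E_\pi\min(J_i,n_0)\le\mathbb E\,J_i(s_i,\pi_{-i}).$$
Now let $n_0\to\infty$. ∎

## IV. The Thin-Client Game

In this section the UEs are identical thin clients, so $J_i=\sum_kw_k\mathbb EA_{ik}$.

### A. Equilibrium

For a symmetric profile $x_{ik}=X_k/N$, define
$$y_k=\frac{T_{k-1}}{X_k},\qquad \theta_k=\frac{T_{k-1}}{T_k},\qquad H_k=\sum_{j>k}w_j\Big(1+2y_j+\frac{R_{j-1}^2}{N}\Big).$$

**Theorem 2.** The game has exactly one equilibrium, even among mixed profiles. It is pure and symmetric, and it is characterized by
$$w_ky_k(Ny_k+N-1)\ge H_k,\quad\text{with equality if }X_k<\Lambda_k,\qquad k\in[K].\tag{4}$$

*Proof.* *1) Purity.* Rewrite (2) as
$$\mathbb EA_{ik}=\frac{T_{k-1}(T_k-x_{ik})}{x_{ik}}+1+2\sinh(\ln T_{k-1}).$$
The first term is a nonnegative combination of monomials in $x_i$, one of which is $1/x_{ik}$. The function $\ln T_{k-1}$ is nonnegative and convex in $\ln x_i$. So $J_i$ is strictly convex in $\ln x_i$, and it is infinite if some $x_{ik}=0$.

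Best responses to mixed profiles are therefore unique. Every equilibrium is pure, and the first-order conditions are necessary and sufficient. They read
$$\frac{w_kT_{k-1}(T_k-x_{ik})}{x_{ik}^2}\ge\sum_{j>k}w_j\Big(\frac{T_{j-1}+T_j}{x_{ij}}+R_{j-1}^2\Big),$$
with equality if $x_{ik}<\lambda_k$.

*2) Symmetry.* With the totals fixed, the left side is strictly decreasing in $x_{ik}\in(0,T_k)$. By downward induction on $k$, the totals determine $x_{ik}$, and in the same way for every $i$. Substituting $x_{ik}=X_k/N$ gives (4).

*3) Uniqueness.* Existence follows from Lemma 1. Let $X$ and $X'$ be equilibria, and put $\delta_k=\ln(T_k'/T_k)$, so that $\delta_0=0$.

Since $y_k=T_k/X_k-1$, condition (4) determines $X_k$ from $T_k$ and $H_k$. Thus $\delta_K=0$ forces $X=X'$. Otherwise we may assume $\delta_K>0$. Set
$$D_k=\max_{j\ge k}\delta_j,\qquad \epsilon_k=2D_kR_k^2/N .$$
We show for $k=K,\dots,1$ that
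$$y_k\le(1+\epsilon_k)y_k',\qquad \delta_k-\delta_{k-1}\le \frac{D_k(R_{k-1}^2-R_k^2)}{N},\qquad\delta_{k-1}>0.\tag{5}$$

Assume (5) for all larger indices. For $j>k$ we have $\epsilon_j\le\epsilon_k$, and
$$\frac{R_{j-1}^2-R_{j-1}'^2}{N}=\frac{R_{j-1}^2(1-e^{-2\delta_{j-1}})}{N}\le\epsilon_{j-1}\le\epsilon_k .$$
Hence $H_k\le(1+\epsilon_k)H_k'$.

If $X_k'\le X_k$, then $y_k'>y_k$ because $T_k'>T_k$. If $X_k'>X_k$, then (4) is an equality for $X$, so
$$y_k(Ny_k+N-1)\le(1+\epsilon_k)\,y_k'(Ny_k'+N-1).$$
In both cases the first claim of (5) follows. It implies the second, since
$$\delta_k-\delta_{k-1}=\ln\frac{1+1/y_k'}{1+1/y_k}\le\epsilon_k(1-\theta_k)\quad\text{and}\quad 2(1-\theta_k)R_k^2\le R_{k-1}^2-R_k^2 .$$
Summing the second claim from $k$ up to an index attaining $D_k$ gives $\delta_{k-1}\ge D_k(1-1/N)>0$.

At $k=1$, (5) contradicts $\delta_0=0$. ∎

### B. Exact Inefficiency

For given totals, equal rates minimize $\sum_i1/x_{ik}$. So the optimum is also symmetric. A symmetric profile has social cost $N^2C(X)$, where
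$$C(X)=\sum_k(c_k+d_k),\qquad c_k=\frac{w_kT_{k-1}T_k}{X_k}=\frac{w_k}{R_{k-1}-R_k},\qquad d_k=\frac{w_k(1-R_{k-1})}N .$$

**Theorem 3.** For $N\ge2$ identical thin clients and $K\ge1$ classes,
$$\sup_{w,\lambda}\mathrm{PoA}=\sup_{w,\lambda}\mathrm{PoS}=\Phi_K=1+(N-1)+\dots+(N-1)^{K-1}.$$
The supremum is unchanged if we require $w_1>\dots>w_K$ and $\lambda_1<\dots<\lambda_K$.

*Proof.* By Theorem 2, the two prices coincide.

*1) Lower bound.* Fix $0<\gamma<N-1$. Take $\Lambda_k=\ell^k-\ell^{k-1}$ and $w_k=(\gamma/\ell)^{k-1}$, and let $\ell\to\infty$.

At $X=\Lambda$ we have $T_k=\ell^k$ and $y_k=1/(\ell-1)$. For $k<K$, the two sides of (4) are asymptotic to $w_k(N-1)/\ell$ and $w_k\gamma/\ell$. So for large $\ell$, the equilibrium offloads everything, and
$$C(\Lambda)\ge\sum_kc_k\ge\sum_k\gamma^{k-1}.$$
For fixed $Q$, the profile $X_k\equiv Q$ is eventually feasible, and its value of $C$ tends to $1+1/Q$. Let $Q\to\infty$ and $\gamma\to N-1$.

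*2) Tail optima.* We prove the upper bound by induction on tails of classes. Write
$$c_j+d_j=w_j\big[T_{j-1}^2/X_j+g(T_{j-1})\big],\qquad g(t)=t+(1-1/t)/N .$$
For $t\ge1$ we have $t\le g(t)\le2t$, $g'(t)\ge1$ and $tg'(t)\le2g(t)$.

For $T\ge1$, let $V_k(T)$ be the minimum of $\sum_{j>k}(c_j+d_j)$ over $0<X_j\le\Lambda_j$, $j>k$, when $T_k$ is set to $T$. Then $V_0(1)=\min C$, and
$$V_k(\tau T)\ge\begin{cases}\tau^2V_k(T),&1/T\le\tau\le1,\\[2pt] \big(1+\frac{\tau-1}2\big)V_k(T),&\tau\ge1.\end{cases}\tag{6}$$

For the first case, start from $T$ with the rates that are optimal from $\tau T$. Each $T_{j-1}$ grows by a factor at most $1/\tau$, so each cost term grows by a factor at most $\tau^{-2}$.

For the second case, divide those rates by $\tau$. This divides each $T_{j-1}$ and each $T_{j-1}^2/X_j$ by $\tau$. Moreover,
$$g(\tau t)\ge g(t)+(\tau-1)t\ge\big(1+\tfrac{\tau-1}2\big)g(t).$$

*3) Equilibrium tails.* From now on, all quantities are evaluated at the equilibrium. Put
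$$S_k=\sum_{j>k}(c_j+d_j),\qquad M_k=T_kH_k .$$
The $j$th term of $H_k$ is the derivative of $c_j+d_j$ with respect to $T_{j-1}$ at fixed $X_j$. Hence $M_k\le2S_k$. Multiplying (4) by $T_k$ gives
$$M_k\le c_k\frac{N-1+\theta_k}{1-\theta_k},\quad\text{with equality if }X_k<\Lambda_k.\tag{7}$$
The definition of $H_{k-1}$ gives $M_{k-1}\ge\theta_kM_k+(1+\theta_k)c_k$. Thus $c_k\le M_{k-1}$, and by (7),
$$M_k\le\theta_kM_k+(N-1+\theta_k)c_k\le(N-1)M_{k-1}.$$
It follows that $c_j\le(N-1)^{j-k-1}M_k$ for $j>k$.

We also have $d_j\le c_j(R_{j-1}-R_j)/N$, and $\sum_{j>k}(R_{j-1}-R_j)\le R_k\le\theta_k$. With $n=K-k\ge1$, we obtain
$$S_k\le M_k\Big(\Phi_n+\frac{(N-1)^{n-1}\theta_k}N\Big).\tag{8}$$

*4) Induction.* We claim that $S_k\le\Phi_{K-k}V_k(T_k)$. The case $k=0$ is the theorem. The case $k=K-1$ holds because $H_K=0$ forces $X_K=\Lambda_K$, which is optimal for the last class.

Assume the claim for some $k\ge1$. Write $n=K-k$, $c=c_k$, $S=S_k$ and $\theta=\theta_k$. Starting from $T_{k-1}$, any feasible class-$k$ rate has the form $\xi X_k$. It replaces $T_k$ by $\tau T_k$, where $\tau=\theta+(1-\theta)\xi$. It replaces $c$ by $c\tau/\xi$ and leaves $d_k$ unchanged. So it suffices to prove
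$$\Phi_{n+1}\big[c\tau/\xi+V_k(\tau T_k)\big]\ge c+S.\tag{9}$$

*Case $\xi>1$.* Here $X_k<\Lambda_k$, so (7) is an equality and $2S\ge M_k\ge c/(1-\theta)$. Use (6), the induction hypothesis, and $\Phi_{n+1}\ge\max(2,\Phi_n)$. The left side of (9) is then at least
$$\frac{2c}\xi+S+\frac{(1-\theta)(\xi-1)S}2\ge S+c\Big(\frac2\xi+\frac{\xi-1}4\Big)\ge S+c\big(\sqrt2-\tfrac14\big)>S+c .$$

*Case $\xi\le1$.* By (6) and the induction hypothesis, it suffices to show
$$F(S):=\Phi_{n+1}\Big[\frac{c\tau}\xi+\frac{\tau^2S}{\Phi_n}\Big]-c-S\ge0 .$$
The function $F$ is affine, and $F(0)\ge0$ because $\tau\ge\xi$. By (7) and (8), it remains to check $F$ at
$$\bar S=c\,\frac{N-1+\theta}{1-\theta}\Big(\Phi_n+\frac{(N-1)^{n-1}\theta}N\Big).$$
We use the identity
$$\tau(1-\theta)^2-(1+\theta)(\tau-\theta)(1-\tau^2)=\theta(2\tau-\theta-1)^2+\theta(\tau-\theta)(1-\tau)^2+(\tau-\theta)^3 .$$
Its right side is nonnegative, and $\xi=(\tau-\theta)/(1-\theta)$. Therefore
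$$\frac\tau\xi\ge(1-\tau^2)\frac{1+\theta}{1-\theta}.$$
Since also $\bar S/\Phi_n\ge c(1+\theta)/(1-\theta)$, the bracket in $F(\bar S)$ is at least $c(1+\theta)/(1-\theta)$. Hence
$$\begin{aligned}\frac{1-\theta}cF(\bar S)&\ge\Phi_{n+1}(1+\theta)-(1-\theta)-(N-1+\theta)\Big(\Phi_n+\frac{(N-1)^{n-1}\theta}N\Big)\\&=\theta\Big[1+(N-1)^n-(N-1)^{n-1}\frac{N-1+\theta}N\Big]\ge0 .\end{aligned}$$
This proves (9) and completes the induction. ∎

The order $N^{K-1}$ does not depend on skewed weights. Fix $K\ge2$, take $w_k\equiv1$, and use the rates of step 1 with $\ell=1+(N-1)/(2K)$. At $X=\Lambda$, the left side of (4) is at least $2K$, while $H_k\le(K-1)(1+o(1))$ as $N\to\infty$. So the equilibrium has $C\ge\ell^{K-1}$, whereas the profile $X_k\equiv1$ has bounded $C$.

## V. The Game with Local Processors

### A. Worst-Case Equilibria

Local processors do not improve the worst case. They also create a second source of loss, since a UE may flood the ES with urgent tasks to keep its own processor free for the others.

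**Theorem 4.** Let $N,K\ge2$. Over instances with identical UEs and $f>0$:

(a) $\sup\mathrm{PoS}\ge\Phi_K$;

(b) $\sup\mathrm{PoA}=\infty$, even with equal weights.

*Proof.* (a) Fix all parameters except $f$, and write $J_i^0$ for the thin-client cost. For $f\le\epsilon$, we have $\mathbb P(L_{ik}\le t)\le\epsilon t$. Hence
$$J_i\ge G_i^\epsilon(x):=\sum_kw_k\int_0^{1/\epsilon}(1-\epsilon t)\,\mathbb P(A_{ik}>t)\,dt .$$
The function $G_i^\epsilon$ is continuous and bounded, and it increases to $J_i^0$ as $\epsilon\downarrow0$.

Take any sequence of equilibria with $f\to0$. Pass to a subsequence along which the laws of $x$ converge weakly to a product measure $\pi$. Each UE can deviate to any positive $x_i'$ with $m_i=0$. Letting $f\to0$ and then $\epsilon\to0$ gives
$$\mathbb E_\pi J_i^0\le\liminf\mathbb EJ_i\le\mathbb E\,J_i^0(x_i',\pi_{-i}).$$
So $\pi$ is the unique thin-client equilibrium, and the limiting social cost is at least its cost. Allowing $f>0$ cannot increase OPT. Now apply Theorem 3.

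(b) Take $w_k\equiv1$ and $f\le1$. Let $\lambda_1=\lambda\ge2/f$, and let $\lambda_k=1$ for $k\ge2$. Consider the policy that offloads all of class 1 and serves all other classes locally at speed $f$. By (2), its cost is at most a constant $C_f$, whatever $\lambda$ is and whatever the other UEs do.

By Lemma 1, the game restricted to $x_{i1}\ge\lambda/2$ has an equilibrium. There the ES is free of class 1 for a fraction at most $2/\lambda$ of the time, even after one UE deviates. So it completes class-2 tasks at rate at most $2/\lambda$.

A UE that deviates to $x_{i1}<\lambda/2$ has $a_{i1}>\lambda/2$. Its local class-2 completion rate is then at most $m_i^2/(m_i+a_{i1})\le2/\lambda$. By (3), its class-2 age is at least $\lambda/8$. So for $\lambda>8C_f$, the restricted equilibrium is an equilibrium of the full game.

In this equilibrium, each UE's class-2 completion rate is at most $f+2/\lambda\le2f$. Thus $J_i\ge1/(4f)$. The profile $x_{ik}\equiv1$, $m_i\equiv0$ has a cost depending only on $N$ and $K$. Let $f\to0$. ∎

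### B. A Tight Bound in Terms of the Load

Let $\rho=\sum_{i,k}\lambda_{ik}$. Holding $\rho$ fixed as $N\to\infty$ is the mean-field scaling of [2], in which ES capacity grows with the population.

**Theorem 5.** For arbitrary, possibly heterogeneous UEs, $\mathrm{PoA}\le(1+\rho)^2$. For every $K\ge2$ and $\rho>0$, this bound is the supremum of both PoA and PoS over all $N$ and all instances of load $\rho$.

*Proof.* Fix a profile with $x=x_{ik}>0$, and write $\varphi=\varphi_{ik}$. Looking backward from time 0, let $G_1,G_2,\dots$ be the i.i.d. exponential gaps of this offloaded stream. Then $A_{ik}=G_1+\dots+G_\nu$, where $\nu$ is the index of the most recent completed task.

Whether the $j$th most recent task is completed depends only on the ticks, the other streams, and $G_1,\dots,G_j$. So $\nu$ is a stopping time once we condition on the ticks and the other streams. Wald's identity and (2) give $\mathbb E\nu=x\,\mathbb EA_{ik}\le(1+\rho)^2$.

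Since $\varphi$ is monotone and subadditive, a second use of Wald's identity gives
$$\mathbb E\varphi(G_1)\le\Delta_{ik}\le\mathbb E\sum_{j\le\nu}\varphi(G_j)\le(1+\rho)^2\,\mathbb E\varphi(G_1).$$
Both outer terms depend only on $s_i$. If $x_{ik}=0$, then $\Delta_{ik}$ itself depends only on $s_i$. So the other UEs can change $J_i$ by a factor of at most $(1+\rho)^2$. In equilibrium, each UE could switch to its policy in the optimal profile, and the upper bound follows.

For tightness, take identical thin clients with $w_k\equiv1$. Let $\Lambda_k=\epsilon$ for $k\ge2$, and let $\Lambda_1=\rho-(K-1)\epsilon$. For fixed $\epsilon$ and large $N$, condition (4) holds at $X=\Lambda$. So the unique equilibrium has
$$C\ge(K-1)(1+\Lambda_1)^2/\epsilon .$$
Reducing $X_1$ to $\sqrt\epsilon$ gives $C=(K-1)(1+o(1))/\epsilon$ as $\epsilon\to0$, uniformly in $N$. ∎

## VI. Other Edge Server Designs

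### A. More Cores and Waiting Places

Give the ES $\kappa\ge1$ cores of rate $1/\kappa$ each, and $B\ge0$ waiting places. Put $b=\kappa+B$ and $\beta=B+1$. Tasks are ranked by urgency and then by recency. The ES keeps the best $b$ tasks and serves the best $\kappa$. LCFS-PP is the case $\kappa=1$, $B=0$.

The number $n_k$ of tasks of classes at most $k$ is an $M/M/\kappa/b$ chain with arrival rate $T_k-1$. Let $I(z)$ be the mean fraction of idle cores in that chain at arrival rate $z$. The birth-death equations give $I(0)=1$ and $I(z)\sim z^{-\beta}/\kappa$ as $z\to\infty$. The throughput of class $k$ is
$$u_k=I(T_{k-1}-1)-I(T_k-1).$$

**Lemma 2.** Let $X_1\ge1$, $\sigma=x_{ik}/X_k>0$ and $\epsilon_0=b2^b/X_1$. Then
$$|\sigma u_k\,\mathbb EA_{ik}-1|\le3\epsilon_0+2\epsilon_0^2 .$$

*Proof.* Assign each rate-1 tick to a uniformly random core. Call a run of $b$ class-1 arrivals with no tick between them a *flush*. After a flush, the ES holds exactly those $b$ tasks.

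Split the merged sequence of ticks and class-1 arrivals into blocks of $b$ events. Each block is a flush with probability at least $2^{-b}$. So the mean time until a new flush ends is at most $\epsilon_0$. Looking backward, the time $Y$ since the start of the latest completed flush also has mean at most $\epsilon_0$. Every task present has age at most $Y$.

The pair $Z=(n_{k-1},n_k)$, with $n_0=0$, is a finite Markov chain with generator $\mathcal G$. In state $z$, class-$k$ tasks complete at a rate $v(z)\in[0,1]$, whose stationary mean is $u_k$. Let $\psi(z)$ be the expected integral of $v-u_k$, starting from $z$, until $Z$ hits the state that follows a flush. Then $|\psi|\le\epsilon_0$, and $\psi$ solves the Poisson equation $\mathcal G\psi=u_k-v$.

The ES ignores ownership, so each class-$k$ completion belongs to UE $i$ independently with probability $\sigma$. Let $\zeta$ be the time until the next such completion. Then $\sigma\,\mathbb E_z\int_0^\zeta v(Z_t)\,dt=1$, and Dynkin's formula gives
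$$|\sigma u_k\,\mathbb E_z\zeta-1|\le2\epsilon_0\quad\text{for every }z .$$

The age is at least the time since the last such completion, which in stationarity has the same mean as $\zeta$. It exceeds this time by at most the sojourn time of that task. These completions have intensity at most $\sigma$, and each sojourn time is at most the current value of $Y$. Each contributes to the excess only until the next such completion. So the mean excess is at most
$$\sigma\,\mathbb EY\,\max_z\mathbb E_z\zeta\le\epsilon_0(1+2\epsilon_0)/u_k .$$
Combining the two estimates proves the lemma. ∎

**Theorem 6.** For any $\kappa\ge1$, $B\ge0$ and $N\ge2$ identical thin clients,
$$\sup_{w,\lambda}\mathrm{PoA}\ge\sum_{j=0}^{K-1}\Big(\frac{N-1}{B+1}\Big)^j .$$

*Proof.* Fix $0<\gamma<(N-1)/\beta$. Take $\Lambda_k=\ell^k$ and $w_1=1$. For $k\ge2$, take $w_k=\gamma^{k-1}\ell^{-\beta(k-1)}/\kappa$. Write $x_{ik}=\lambda_k\xi_{ik}$, let $\bar\xi_k$ be the average of $\xi_{ik}$ over the UEs, and set $\bar\xi_0=1$.

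Let $\Omega=[1-\epsilon,1]^K$ with $\epsilon\le1/2$. If all UEs other than $i$ play in $\Omega$, then $\bar\xi_k\ge1/4$. By Lemma 2, as $\ell\to\infty$,
$$\frac{J_i}N=(1+o(1))\,J_i^\infty,\qquad J_i^\infty=\sum_k\gamma^{k-1}\frac{\bar\xi_{k-1}^{\,\beta}\,\bar\xi_k}{\xi_{ik}} .$$
This holds uniformly over such opponents and over all $\xi_i\in(0,1]^K$.

The function $J_i^\infty$ is convex in $\ln\xi_i$. At the all-ones profile, its derivative in $\ln\xi_{ik}$ is at most
$$\gamma^{k-1}\big(\gamma\beta-(N-1)\big)/N<0 .$$
So for small $\epsilon$, there is $\delta>0$ such that these derivatives at $\xi_i=\mathbf 1$ are at most $-\delta$ for all opponents in $\Omega$. By convexity, every $\xi_i\notin\Omega$ has $J_i^\infty$ larger by at least $\delta\epsilon$ than $\xi_i=\mathbf 1$ does. For large $\ell$, every policy outside $\Omega$ is therefore strictly worse than offloading everything.

Costs are continuous on $\Omega^N$. Indeed, $\mathbb P(A_{ik}>t)$ depends only on the inputs since a flush preceding time $-t$, and it decays exponentially in $t$, uniformly on $\Omega^N$. By [17], the game restricted to $\Omega$ has an equilibrium. By the previous paragraph, this is an equilibrium of the full game. In it,
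$$J_i/N\ge(1-o(1))(1-\epsilon)^{\beta+1}\sum_k\gamma^{k-1}.$$

For the symmetric profile $X_k\equiv Q$, Lemma 2 shows that $J_i/N\to1$ as first $\ell\to\infty$ and then $Q\to\infty$. Finally, let $\epsilon\to0$ and $\gamma\to(N-1)/\beta$. ∎

Thus the loss is exponential in $K$ whenever $B<N-2$, however many cores the ES has.

### B. One Slice per UE

Now split the ES into $N$ LCFS-PP servers of rate $1/N$, one for each UE. Also allow a UE to discard tasks, so that $a_{ik}+x_{ik}\le\lambda_{ik}$. Flags then act only within a UE's own traffic. Each UE has a dominant policy, and we denote its cost by $\hat J_i$. Discarding alone would not be enough, because the thin clients of Theorem 3 can already discard.

As a benchmark, take any profile of Bernoulli policies, with discarding allowed, and any stationary ES discipline with total completion rate at most 1. This discipline may use cores, buffers, UE identities and all system parameters. We require only that it operate independently of the local processors. Let $J_i^*$ be the resulting costs.

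**Theorem 7.** For arbitrary UEs and any $N$ and $K$,
$$\frac1N\sum_i\frac{J_i^*}{\hat J_i}\ge\frac18 .$$
In particular, no benchmark improves every UE by a factor greater than 8. For identical UEs, $\sum_i\hat J_i\le8\sum_iJ_i^*$. For identical thin clients, we also have $\sum_i\hat J_i\le\frac54\mathrm{OPT}$, where OPT refers to Problem 1.

*Proof.* Let $r_{ik}\le x_{ik}^*$ be the benchmark's ES completion rates, and put $z_i=N\sum_kr_{ik}$. The $z_i$ have average at most 1.

On its slice, let UE $i$ keep its benchmark local rates and speed. Let it offload class $k$ at rate $r_{ik}/\max(1,z_i)$ and discard the rest. If $r_{ik}=0$, the age of class $k$ is unchanged. Otherwise, the slice has load $\min(1,z_i)$, so (2) gives
$$\mathbb EA_{ik}\le\frac{h(z_i)}{r_{ik}},\qquad h(z)=\begin{cases}(1+z)^2,&z\le1,\\4z,&z\ge1.\end{cases}$$
By (1), Jensen's inequality, concavity and (3),
$$\Delta_{ik}\le\varphi_{ik}\big(h(z_i)/r_{ik}\big)\le h(z_i)\,\varphi_{ik}(1/r_{ik})\le2h(z_i)\,\Delta_{ik}^* .$$
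Thus $\hat J_i\le2h(z_i)J_i^*$. The function $1/h$ is convex and decreasing, so the average of $1/h(z_i)$ is at least $1/h(1)=1/4$. This proves the main inequality. The next two claims are immediate from it.

For the last claim, use the optimal symmetric rates of Problem 1 on each slice. The $T_k$ and $c_k$ are unchanged, and each $d_k$ becomes
$$Nd_k=c_k(R_{k-1}-R_k)(1-R_{k-1})\le c_k/4 .\qquad∎$$

## VII. Performance Evaluation

We take $N=10$ and the weights $(20,5,2)$ from [1], with thin clients. The entries below are computed directly from (2). In both equilibrium rows, (4) holds at $X=\Lambda$, so all tasks are offloaded.

| Arrival rates $\lambda$ | Operating point | Mean ages (red, yellow, green) | Cost per UE |
|---|---|---|---|
| $(0.1,\,0.3,\,0.6)$ | equilibrium | $(20.0,\ 33.8,\ 92.5)$ | 754 |
| $(2,\,40,\,400)$ | equilibrium | $(10.5,\ 222.0,\ 4654.1)$ | 10628 |
| $(2,\,40,\,400)$ | shared ES, $x_i=(0.12,\,0.35,\,400)$ | $(18.3,\ 36.4,\ 57.9)$ | 664 |
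| $(2,\,40,\,400)$ | slices, same $x_i$ | $(18.3,\ 41.3,\ 65.3)$ | 704 |

By Cauchy–Schwarz, no profile on the shared ES has average cost below $N(\sum_k\sqrt{w_k})^2\approx660$.

The first row uses the traffic of [1] with ES rate 10, rescaled to our time unit. There the equilibrium is within 15% of optimal. With the larger arrival rates, the optimum cannot get worse, yet the equilibrium costs about 16 times as much as the coordinated profile. The worst case for ten thin clients and three flags is $\Phi_3=91$.

## VIII. Conclusion

For identical thin clients, the worst-case cost of selfish offloading to an LCFS-PP edge server is exactly $1+(N-1)+\dots+(N-1)^{K-1}$ times the optimum. Local processors and extra cores do not lower the worst-case price of anarchy, and it remains exponential in $K$ with fewer than $N-2$ waiting places. Bounded load limits the loss to $(1+\rho)^2$. Per-UE slices with discarding limit it to a constant for identical UEs.

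Two questions remain open. One is whether the price of stability for identical UEs with local processors is bounded by a function of $N$ and $K$. The other is whether the bound of Theorem 6 is exact beyond the single-core bufferless case.
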